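# Exact Rates for Learning to Reason in First-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

How many partial examples are needed to estimate the validity of a given first-order query over an arbitrary distribution? We answer this question for every query, when worlds are finite but of unbounded size and each object (or each true fact) is observed independently with a known probability $\mu$. Every query has an *order* $\kappa\in\{0,1,2,\dots,\infty\}$, defined combinatorially and independent of $\mu$. For a nonconstant query of finite order, the optimal number of examples for accuracy $\gamma$ is
$$\gamma^{-2\max(1,\ \mu^{-\kappa}-1)+o(1)}.$$
For infinite order, no number suffices. The possible exponents thus form a discrete sequence, whatever the quantifier structure of the query. The order can be far smaller than the number of variables, and it is computable for universal knowledge bases. Background knowledge can lower it, and our algorithm exploits such knowledge without being given it. The main step is a structure theorem for Boolean functions that are insensitive to deletions and exclude large tribes functions.

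## 1 Introduction

An agent that reasons from experience must draw conclusions about worlds it has seen only in part. The PAC semantics of Valiant [2000] gives such conclusions a precise meaning, as statements that hold with high probability under an unknown distribution. Juba [2013a] showed that they can be obtained *implicitly*, with the examples standing in for a knowledge base that is never constructed.

Belle and Juba [2019] carried this idea to first-order logic (FOL), for ground queries. They left quantified queries open, since a finite observation cannot confirm a universal statement, and asked whether assumptions on what the environment conceals would permit generalization over arbitrary distributions. Ge et al. [2026] extend implicit learning to a relational probability logic. Ge and Juba [2026] certify universal clauses under the bounded concealment condition of Michael [2010], given a suitable proof from perfectly valid premises. These methods bound the validity of a query but do not determine it. As Juba [2013b] notes, recovering validity from observed violations appears to require an exponentially large inclusion–exclusion calculation, even for propositional formulas and independent masks.

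In this work, we determine the optimal sample exponent of *each individual query*, relative to *each* universal background theory, when objects or facts go missing independently. One obstruction accounts for all the finite exponents. It is the presence of arbitrarily many disjoint groups of $k$ items such that the query changes its value exactly when some group is complete. For instance, when half of the objects are observed, the only possible rates are
$$\gamma^{-2},\ \gamma^{-6},\ \gamma^{-14},\ \gamma^{-30},\ \dots$$
No restriction is placed on quantifier alternation or monotonicity.

The closest statistical work concerns *lossy population recovery* [Dvir et al., 2012; Moitra and Saks, 2013]. In our terms its core is the single query $\forall x\,\mathit{Grad}(x)$. Polyanskiy, Suresh and Wu [2017] found the optimal exponent for that problem; see also De, O'Donnell and Servedio [2017]. We use their lower bound, and analytic continuation as a method comes from this literature. Our combinatorial notions are the monotone complexity measures studied by Knop et al. [2021] and Byramji et al. [2024]. We adapt a block-shrinking argument of Kenyon and Kutin [2004] and the sampling argument of Clarkson [1995] and Gärtner and Welzl [2001]. Our elimination of candidates is in the spirit of Yannakakis [1991].

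We remark that sampled substructures are also studied in statistical relational learning and network estimation [Kuželka et al., 2018; Klusowski and Wu, 2018]. The targets there are counts or frequencies within one large structure. Ours is the probability that a sentence holds in the entire world, where one hidden exception can decide the matter.

## 2 Logical Framework

**Language:** We use FOL with equality, finitely many predicates of positive arity, and the set $\mathbb N$ of names. A *universal sentence* has the form $\forall x_1\dots x_w\,\psi$, with $w\ge1$ and $\psi$ quantifier-free.

**Semantics:** Each world $M$ has a finite set of *items*, and each subset $U$ of them determines a *subworld* $M[U]$. Our results apply to either of two readings.

- An *object world* is a finite set of names with truth values for the atoms over them. Quantifiers range over this set, and formulas mention names only in equalities $x=a$. The items are the objects, and $M[U]$ is the induced substructure.
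- A *fact world* is a model with domain $\mathbb N$ in which finitely many atoms are true. Quantifiers range over all of $\mathbb N$. The items are the true atoms, and $M[U]$ makes exactly the atoms in $U$ true.

**Representation:** A *query* $\alpha$ is any property of worlds, such as a first-order sentence. Background knowledge is a class $\mathcal K$ of worlds closed under taking subworlds. The main example is the class of object worlds satisfying a universal knowledge base (KB) $\Delta$. For $M\in\mathcal K$, put $f_M(U)=1$ if $M[U]\models\alpha$, and $f_M(U)=0$ otherwise.

## 3 PAC-Semantics and Partial Observability

The *validity* of $\alpha$ under a distribution $D$ on $\mathcal K$ is $\Pr_{M\sim D}[M\models\alpha]$. A *$p$-random* subset keeps each element independently with probability $p$. Fix $0<\mu<1$. An *example* is $N=M[U]$, where $M\sim D$ and $U$ is a $\mu$-random set of its items. Hidden items leave no trace.

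**Definition 1:** The *sample complexity* $m(\gamma)$ of $\alpha$ over $\mathcal K$ is the least $m$ for which some estimator, given $m$ independent examples from any $D$ on $\mathcal K$, returns the validity to within $\gamma$ with probability at least $2/3$. It is $\infty$ if there is no such $m$.

Worlds may be arbitrarily large, but some finiteness is needed. If every name is present and a mask independent of the world shows finitely many, then the probability of showing the name $a$ tends to $0$ with $a$. A single exception to $\forall x\,\mathit{Grad}(x)$ can then be placed out of sight.

## 4 The Order of a Query

**Definition 2:** Let $X$ be finite and $f:2^X\to\{0,1\}$.

- A *block* at $U$ is a set $B\subseteq U$ with $f(U\setminus B)\ne f(U)$.
- An item $x$ is *critical* at $U$ if $\{x\}$ is a block there. The *sensitivity* of $f$ is the largest number of critical items at any $U$.
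- $f$ *has $(k,r)$-tribes* if there are disjoint sets $P,T_1,\dots,T_r$, with every $|T_i|=k$, such that for all $U\subseteq\bigcup_iT_i$,
$$f(P\cup U)\ne f(P)\iff T_i\subseteq U\text{ for some }i.$$

Sensitivity here counts deletions only. Moving one item of each tribe into $P$ turns $(k+1,r)$-tribes into $(k,r)$-tribes, for $k\ge1$.

**Definition 3:** The *order* $\kappa$ of $\alpha$ over $\mathcal K$ is $\infty$ if the sensitivities of the $f_M$, $M\in\mathcal K$, are unbounded. Otherwise it is the largest $k\ge1$ such that, for every $r$, some $f_M$ has $(k,r)$-tribes. It is $0$ if there is no such $k$.

The maximum exists because all items of $T_1$ are critical at $P\cup T_1$. Write
$$\lambda_k=2\max(1,\ \mu^{-k}-1).$$

**Theorem 4:** *Suppose $\alpha$ is not constant on $\mathcal K$ and has order $\kappa$. If $\kappa=\infty$, then $m(\gamma)=\infty$ for all $\gamma<1/2$. Otherwise*
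$$m(\gamma)=\gamma^{-\lambda_\kappa+o(1)}\qquad\text{as }\gamma\to0.$$

The following examples use object worlds.

**Example 5:** The sentence $\forall x\forall y\,(x\ne y\supset\neg\mathit{Clash}(x,y))$ has order $2$, since disjoint clashing pairs are tribes. "There are at most 100 graduates" has sensitivity $101$ but order $1$, since it cannot distinguish a complete pair from halves of two pairs. At $\mu=1/2$ their rates are $\gamma^{-6}$ and $\gamma^{-2}$.

**Example 6:** Let $\alpha=\forall x\exists y\,\mathit{Beats}(x,y)$, which says that there is no sink. Every object of a directed cycle is critical, so the order over all worlds is $\infty$. Now suppose the worlds satisfy
$$\forall x\forall y\,(x=y\lor\mathit{Beats}(x,y)\lor\mathit{Beats}(y,x)).$$
There is then at most one sink, and at most three objects have out-degree at most one. So the sensitivity is at most $3$.

There are no $(2,3)$-tribes. If a sink existed exactly when some tribe is complete, the sink $z$ of the whole configuration would be a sink of $P\cup\{z\}$, a contradiction. If a sink existed exactly when no tribe is complete, the eight ways of adding one item per tribe to $P$ would need distinct sinks, since a shared sink is a sink of the union. Only seven are available: the six tribe items and the sink of $P$.

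There are $(1,r)$-tribes, given by one loopless object that beats $r$ objects with loops. Thus the background clause lowers the order from $\infty$ to $1$.

## 5 The Structure of Queries of Finite Order

Fix $s,r\ge1$ and $k\ge0$. Let $\mathcal F$ be the class of functions with sensitivity at most $s$ and no $(k+1,r)$-tribes. If $\kappa\le k$, then all the $f_M$ lie in one such class. The class is closed under fixing items to be present or absent. Constants may depend on $s,k,r$, but never on $|X|$.

We write $[P,V]=\{U:P\subseteq U\subseteq V\}$, and say that $e$ *flips* $P$ if $f(P\cup e)\ne f(P)$.

**Definition 7:** A *$k$-cell* with *core* $C$ is a nonempty family
$$\{W\subseteq X:\ C\subseteq W,\ \ e\not\subseteq W\text{ for all }e\in G\},$$
where the members of $G$ have size at most $k$.

**Theorem 8:** *Let $k\ge1$ and $f\in\mathcal F$. Then $2^X$ can be partitioned into $k$-cells, with cores of size $O(\log(|X|+2))$, on each of which $f$ is constant.*

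In other words, a query of order $k$ is decided by a few present items together with constraints on $k$ items at a time. We need three lemmas.

**Lemma 9:** *Let $f$ have sensitivity at most $s$.*

*(a) If $U\supseteq P$ has $j$ disjoint blocks avoiding $P$, then so does some $U'\in[P,U]$ with $f(U')=f(U)$ and $|U'\setminus P|\le(j+1)s$.*

*(b) No set has more than $b$ disjoint blocks, where $b$ depends only on $s$.*

**Proof:** (a) Let the blocks be $B_1,\dots,B_j$. An item of $U\setminus P$ that is critical at none of $U,U\setminus B_1,\dots,U\setminus B_j$ can be removed from $U$ and from the blocks without changing these $j+1$ values. Repeat until there is no such item.

(b) Given $j\ge1$ disjoint blocks, apply (a) with $P=\emptyset$. At least half of the resulting blocks have size at most $4s$. It therefore suffices to bound the largest possible number $b_\ell$ of disjoint blocks of size at most $\ell$. We have $b_1\le s$.

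Take $j$ disjoint inclusion-minimal blocks $B_i$ at $U$, with sizes between $2$ and $\ell$, and choose $x_i\in B_i$. Let $R$ be a $1/2$-random subset of the $x_i$. Condition on $x_i\in R$, and let the other items enter $R$ by independent rate-one exponential clocks, run for time $\ln2$. Consider the pair
$$\bigl(f(U\setminus R),\ f(U\setminus(R\cup B_i))\bigr).$$
Its entries differ initially, by minimality, and it changes at rate at most $2s$. So it stays unchanged with probability at least $2^{-2s}$, in which case $B_i\setminus\{x_i\}$ is a block at $U\setminus R$. Taking expectations gives $j2^{-2s-1}\le b_{\ell-1}$. Hence $b_\ell\le s+2^{2s+1}b_{\ell-1}$. ∎

**Lemma 10:** *There is $q=q(s,r)$ with the following property. Let $f$ have sensitivity at most $s$, and let $P,e_1,\dots,e_q$ be disjoint, where each $e_a$ has size $j$ and flips $P$. Suppose that no proper subset of any $e_a$ flips $P\cup Q$, for any $Q\subseteq\bigcup_{a'\ne a}e_{a'}$. Then $f$ has $(j,r)$-tribes.*

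**Proof:** Put $g(J)=f(P\cup\bigcup_{a\in J}e_a)$. For $U\subseteq\bigcup_ae_a$, removing the incomplete pieces one at a time shows that $f(P\cup U)=g(\{a:e_a\subseteq U\})$. By Lemma 9, $g$ has sensitivity at most $b$.

For large $q$, Ramsey's theorem gives $b+r$ indices on which $g(J)=g_{|J|}$ depends only on $|J|$ whenever $|J|\le b$. On these indices $g(J)=g_b$ for all larger $J$, since a minimal exception would have more than $b$ critical indices. As $g_0\ne g_1$, there is a largest $i<b$ with $g_i\ne g_{i+1}$. Add $i$ of the selected sets to $P$. Any $r$ of the others are tribes. ∎

The next lemma says that a sample of small pieces of sets makes most of the sets themselves irrelevant. For a distribution $\nu$ on sets, let $\sigma_i$ be the law of a uniformly chosen subset, of size at most $i$, of a set $T\sim\nu$.

**Lemma 11:** *For $d\ge k\ge1$ there is a constant $n$ with the following property. Let $f\in\mathcal F$, let $P\subseteq X$, and let $\nu$ be a distribution on sets of size at most $d$. Let $S$ be the union of $n$ independent draws from $\sigma_k$, and let $T\sim\nu$ be independent of $S$. Then $f$ is constant on $[P\cup S,\ P\cup S\cup T]$ with probability at least $3/4$.*

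**Proof:** Let $\epsilon_{i,j}(n)$ be the probability that a draw from $\sigma_j$ flips the union of $P$ with $n$ draws from $\sigma_i$, all draws being independent, maximized over $f,P,\nu$. The failure probability in the lemma is at most $2^d\epsilon_{k,d}(n)$. We show that this tends to $0$.

*Equal sizes.* Take $n+1$ draws from $\sigma_i$. If one flips the union of $P$ and the others, then the items contributed by it alone form a block at the total union. These blocks are disjoint, so by symmetry $\epsilon_{i,i}(n)\le b/(n+1)$.

*Consecutive sizes.* Let $i\ge k$, and let $P'$ be the union of $P$ with $n$ draws from $\sigma_i$. Suppose a draw from $\sigma_{i+1}$ flips $P'$ with probability $\epsilon$. Draw $T_1,\dots,T_q\sim\nu$ independently, with subsets $e_a\subseteq T_a$ as in $\sigma_{i+1}$. By Jensen's inequality, all the $e_a$ flip $P'$ with probability at least $\epsilon^q$.

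Call the outcome *bad* if, for some $a$ and some $Q\subseteq\bigcup_{a'\ne a}T_{a'}$, a subset of $T_a$ of size at most $i$ flips $P'\cup Q$. Conditioning on the other $T_{a'}$ and taking a union bound shows that this has probability at most $q2^{dq}\epsilon_{i,i}(n)$.

Suppose all the $e_a$ flip $P'$ and the outcome is not bad. Then each $e_a$ has $i+1$ items outside $P'$. The $e_a$ are also disjoint: if $x\in e_a\cap e_{a'}$, we could add first $\{x\}\subseteq T_{a'}$ and then $e_a\setminus\{x\}$ to $P'$ without changing the value. Lemma 10 now gives $(i+1,r)$-tribes, contradicting $f\in\mathcal F$. Hence $\epsilon^q\le q2^{dq}b/(n+1)$, and $\epsilon_{i,i+1}(n)\to0$.

*General sizes.* Let $S$ come from $n$ draws of $\sigma_k$, let $S'$ come from $n'$ draws of $\sigma_j$, and let $e\sim\sigma_{j+1}$. Compare the values of $f$ successively at
$$P\cup S,\qquad P\cup S\cup S',\qquad P\cup S\cup S'\cup e,\qquad P\cup S\cup e.$$
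In the first and last comparisons, treat the draws in $S'$ one at a time. Absorbing the other independent draws into $P$ gives
$$\epsilon_{k,j+1}(n)\le2n'\epsilon_{k,j}(n)+\epsilon_{j,j+1}(n').$$
Let $n\to\infty$ and then $n'\to\infty$. Induction on $j\ge k$ finishes the proof. ∎

Making a set irrelevant at one point is not enough, because further items may make it relevant again. The proof of Theorem 8 handles this by following sets of maximal complexity, which cannot regain that complexity once they have been made irrelevant.

**Proof of Theorem 8:** For $c\in\{0,1\}$, let $\beta_c(P,V)$ be the largest number of disjoint blocks avoiding $P$ at a set $U\in[P,V]$ with $f(U)=c$, or $0$ if there is no such $U$. Put $\chi=\beta_0+\beta_1\le2b$. This quantity is monotone in the interval, and it vanishes exactly when $f$ is constant there. Let $d=\max(k,2(b+1)s)$. We use two facts.

(i) *There is $T\subseteq V\setminus P$ with $|T|\le d$ and $\chi(P,P\cup T)=\chi(P,V)$.* This follows by applying Lemma 9(a) once for each value $c$.

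(ii) *Let $C\subseteq P$ and $T\cap P=\emptyset$. If $f$ is constant on $[C,C\cup T]$ but not on $[P,P\cup T]$, then $\chi(C,P\cup T)>\chi(P,P\cup T)$.* To see this, let $c\ne f(C)$ and choose $U$ attaining $\beta_c(P,P\cup T)$. Deleting $P\setminus C$ from $U$ gives a set in $[C,C\cup T]$. So $P\setminus C$ is an additional disjoint block, and $\beta_c$ increases.

We now construct a decision tree for an unknown $W\subseteq X$. Each question presents a list of sets of size at most $k$. The answer is the first one contained in $W$, or "none." A positive answer adds that set to $C$ and the earlier sets to $G$. A negative answer adds the whole list to $G$. So the inputs reaching any node form a $k$-cell $\mathcal D$ with core $C$.

The tree works in phases. At the start of a phase, let $\chi^*=\max_{W\in\mathcal D}\chi(C,W)$. If $\chi^*=0$, then $f=f(C)$ on $\mathcal D$ and we stop. Otherwise, call a set $T$ of size at most $d$ *alive* if some $P\supseteq C$ disjoint from $T$ satisfies
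$$P\cup T\in\mathcal D\qquad\text{and}\qquad\chi(P,P\cup T)=\chi^*.$$
As questions are answered, the alive family only shrinks. By (ii), $f$ is nonconstant on $[C,C\cup T]$ for every alive $T$. By (i), when no set is alive the maximum of $\chi(C,W)$ has dropped, and the phase ends.

A phase consists of rounds. In a round, let $\nu$ be uniform on the alive sets, let $C$ be the core at its start, and take $n$ from Lemma 11. Call a sequence $e_1,\dots,e_n$ with union $S$ *good* if $f$ is constant on $[C\cup S,C\cup S\cup T]$ for at least half of the alive $T$. By Lemma 11 and Markov's inequality, $n$ independent draws from $\sigma_k$ are good with probability at least $1/2$.

We search for a good sequence inside $W$. Let $\phi(e_1,\dots,e_i)$ be the conditional probability of being good given a prefix. Having found $e_1,\dots,e_i\subseteq W$, ask about the list of all $e$ in the support of $\sigma_k$ with
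$$\phi(e_1,\dots,e_i,e)\ge\phi(e_1,\dots,e_i)-\frac1{4n}.$$
The left side lies in $[0,1]$ and has mean $\phi(e_1,\dots,e_i)$, so this list has $\sigma_k$-measure at least $1/(4n)$. The round ends in one of two ways.

- Some answer is "none." Every alive set containing a listed set then dies. These make up at least a $1/(4n)$ fraction of the alive sets.
- All $n$ answers are positive. Then $\phi(e_1,\dots,e_n)\ge1/4$, so the sequence is good, and at least half of the alive sets die.

Each round adds at most $kn$ items to the core. A phase starts with at most $(|X|+1)^d$ alive sets, and so lasts $O(\log(|X|+2))$ rounds. There are at most $2b$ phases. The leaves give the partition. ∎

The remaining dependence on $|X|$ will be removed by the next lemma. An item is *relevant over $P$* if the function $U\mapsto f(P\cup U)$ depends on it.

**Lemma 12:** *Let $f\in\mathcal F$.*

*(a) If $P$ is $p$-random, with $0<p<1$, then the number $t$ of items relevant over $P$ satisfies $\mathbb E\,t^j\le c(s,p,j)$ for every integer $j\ge1$.*

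*(b) If $k=0$, then $f$ depends on at most $c(s,r)$ items.*

**Proof:** Call a set $T$ disjoint from $P$ *essential over $P$* if the restriction of $f$ to $[P,P\cup T]$ depends on every item of $T$. Unions of essential sets are essential.

If $x$ is relevant, choose a minimal $U$ such that $x$ is critical at $P\cup U\cup\{x\}$. Each item of $U$ is critical at that set or at $P\cup U$. So $x$ lies in an essential set of size at most $2s+1$.

We also use the sunflower lemma [Erdős and Rado, 1960]. Among more than $i!\,u^i$ sets of size $i$ there are more than $u$ whose pairwise intersections all equal one set $K$. Their parts outside $K$ are the *petals*.

(a) Every $j$-tuple of relevant items lies in an essential set of size at most $j(2s+1)$. It thus suffices to bound the expected number of essential sets of each size $i$. Substituting $V=P\cup T$, this expectation equals
$$\Bigl(\frac{1-p}{p}\Bigr)^i\ \mathbb E\,\#\{T\subseteq V:\ |T|=i,\ T\text{ is essential over }V\setminus T\},$$
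where $V$ is $p$-random. Fix $V$ and a sunflower of such sets $T$. For each petal, $f$ depends on it under some setting of $K$, with the rest of $V$ present. So the petal contains a block at $V\setminus A$ for some $A\subseteq K$. By Lemma 9 there are at most $2^ib$ petals. The count is therefore at most $i!(2^ib)^i$.

(b) Suppose not. Then functions in $\mathcal F$ have arbitrarily large sunflowers of sets essential over $\emptyset$, of size at most $2s+1$. Each petal has a subset that flips some $A\subseteq K$. By pigeonhole, for some fixed $j\ge1$, functions in $\mathcal F$ have arbitrarily large families of disjoint $j$-sets that avoid and flip a common set $P$. Take the least such $j$, and a family of size $u$.

Since there are no $(j,r)$-tribes, every $q$ members violate the last hypothesis of Lemma 10. There are $\binom uq$ such subfamilies, and at most $\binom u{q-1}2^{jq}$ choices of $q-1$ members together with a subset $Q$ of their union. So for one such choice, $\Omega(u)$ other members each have a proper subset that flips $P\cup Q$. This contradicts the minimality of $j$. ∎

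## 6 Implicit Learnability

For $f:2^X\to\{0,1\}$, define the polynomial
$$h_f(p)=\sum_{U\subseteq X}f(U)\,p^{|U|}(1-p)^{|X\setminus U|},$$
and write $h_M$ for $h_{f_M}$. The validity of $\alpha$ is $\mathbb E\,h_M(1)$. If $N$ is an example obtained from $M$, then
$$\mathbb E[h_N(p)\mid M]=h_M(\mu p).\tag{1}$$
This is clear for $p\in[0,1]$, and so holds for complex $p$. We will show that the order of $\alpha$ controls where these polynomials stay bounded. Using principal roots, define the open set
$$\Lambda_k=\{(1-z)^{1/k}:|z|<1\}.$$

For a list $G$ of sets, let $Z_G(p)$ be the polynomial giving the probability that a $p$-random set contains no member of $G$.

**Lemma 13:** *If the members of $G$ have size at most $k$, then $Z_G((1-z)^{1/k})$ has nonnegative Taylor coefficients at $z=0$.*

**Proof:** We use induction on the length of $G$. The empty list gives $1$, and a list containing $\emptyset$ gives $0$.

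Otherwise, give the items independent uniform labels in $[0,1]$, and let the *time* of a set be its largest label. Then $Z_G(p)$ is the probability that all times exceed $p$. Let $e$ be the first set in the list having the least time, and let $v$ be its item with the largest label.

For a pair $v\in e$, form $G_{e,v}$ by discarding $e$ and all later sets containing $v$, and then subtracting $e$ from the remaining sets. Given that $v$ has label $x$, the pair $(e,v)$ is selected exactly when the other items of $e$ have labels below $x$ and every member of $G_{e,v}$ has an item with label above $x$. These events are independent, so
$$Z_G(p)=\sum_{e,v}\int_p^1x^{|e|-1}Z_{G_{e,v}}(x)\,dx.$$
Substituting $x=(1-y)^{1/k}$ gives
$$Z_G\bigl((1-z)^{1/k}\bigr)=\frac1k\sum_{e,v}\int_0^z(1-y)^{|e|/k-1}\,Z_{G_{e,v}}\bigl((1-y)^{1/k}\bigr)\,dy.$$
The first factor in the integrand has nonnegative coefficients because $|e|\le k$. The second has them by induction. ∎

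**Theorem 14:** *For $k\ge1$, the polynomials $h_f$, $f\in\mathcal F$, are uniformly bounded on each compact subset of $\Lambda_k$.*

**Proof:** Let $w=(1-z)^{1/k}$ and $\tilde w=(1-|z|)^{1/k}$, so that $0<\tilde w\le|w|$. In the partition of Theorem 8, the cell given by $C$ and $G$ contributes $f(C)\,w^{|C|}Z_{G'}(w)$ to $h_f(w)$, where $G'=(e\setminus C:e\in G)$. Lemma 13 gives $|Z_{G'}(w)|\le Z_{G'}(\tilde w)$. The numbers $\tilde w^{|C|}Z_{G'}(\tilde w)$ are the probabilities of the cells, and so they sum to $1$. Therefore
$$|h_f(w)|\le(|w|/\tilde w)^{\max|C|}\le(|X|+2)^a,\tag{2}$$
with $a$ uniform over compact subsets of $\Lambda_k$.

Now let $p$ range over a compact subset. Choose $p_0>0$ so small that $w=(p-p_0)/(1-p_0)$ also ranges over a compact subset of $\Lambda_k$. For real $w\in[0,1]$, the union of a $p_0$-random set $P$ and an independent $w$-random set is $p$-random. This gives the polynomial identity
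$$h_f(p)=\mathbb E_P\,h_{f(P\cup\,\cdot\,)}(w).$$
Discarding irrelevant items does not change the polynomial on the right. If $t$ items are relevant over $P$, then (2) gives $|h_f(p)|\le\mathbb E(t+2)^a$. This is bounded by Lemma 12(a). ∎

We can now give the estimator. For $k\ge1$ and $0<\eta<1/4$, put
$$\tau=\frac{\lambda_k}2-1+\eta,\qquad L=\frac{\ln(1/\gamma)}{1-3\eta},$$
$$p(v)=\Bigl(\frac2{1+v}\Bigr)^{1/k},\qquad E(v)=e^{L\left((v-1)+\eta(v-1)^2\right)}.$$
Choose $H\ge1$ with $\tau+\eta(\max(1,\tau)^2-H^2)\le-1$, and define
$$Y(N)=\operatorname{Re}\ \frac1{2\pi i}\int_{1+\tau-iH}^{1+\tau+iH}h_N\Bigl(\frac{p(v)}\mu\Bigr)\frac{E(v)}{v-1}\,dv.\tag{3}$$

> **Algorithm 1: Estimating validity**
>
> **Input:** examples $N^{(1)},\dots,N^{(m)}$, query $\alpha$, parameters $\mu,k,\eta,\gamma$
>
> **Output:** an estimate of the validity of $\alpha$
>
> 1. For $j=1,\dots,m$, compute $Y(N^{(j)})$ by (3).
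> 2. Return the average.

The class $\mathcal K$ is not an input. Any background theory that holds in the data and brings the order down to $k$ is used implicitly.

**Theorem 15:** *For every $k\ge1$, $\mu$ and $\epsilon>0$ there is an $\eta$ with the following property. Suppose $\alpha$ has order at most $k$ over $\mathcal K$, and $\gamma$ is sufficiently small in terms of $\alpha,\mathcal K,k,\mu,\epsilon$. Then for every $D$ on $\mathcal K$ and $m\ge\gamma^{-\lambda_k-\epsilon}\ln(2/\delta)$, Algorithm 1 is accurate to within $\gamma/2$ with probability at least $1-\delta$.*

**Proof:** If $\operatorname{Re}v>0$, then $p(v)\in\Lambda_k$, with $z=(v-1)/(v+1)$. Also $p(v)/\mu=p(v')$ for $v'=\mu^k(1+v)-1$, and $\operatorname{Re}v'\ge\mu^k\eta>0$ on the segment in (3). Theorem 14 thus gives
$$|Y(N)|=O\bigl(e^{L(\tau+\eta\tau^2)}\bigr)$$
uniformly over $N\in\mathcal K$.

Fix $M\in\mathcal K$. Cauchy's formula on the rectangle $\eta\le\operatorname{Re}v\le1+\tau$, $|\operatorname{Im}v|\le H$ reads
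$$h_M(1)=\frac1{2\pi i}\oint h_M(p(v))\frac{E(v)}{v-1}\,dv.$$
By (1), the real part of the contribution from the right edge is $\mathbb E[Y(N)\mid M]$. On the other three edges, $|E(v)|\le e^{-L(1-2\eta)}$, and $h_M(p(v))$ is uniformly bounded by Theorem 14. So the bias is $O(e^{-L(1-2\eta)})=o(\gamma)$, uniformly in $M$.

By Hoeffding's inequality, it now suffices to take
$$O\bigl(\gamma^{-2-2(\tau+\eta\tau^2)/(1-3\eta)}\ln(2/\delta)\bigr)$$
examples. The exponent tends to $-\lambda_k$ as $\eta\to0$. ∎

For the converse we use the following result.

**Theorem 16** [Polyanskiy, Suresh and Wu, 2017, Theorem 1]: *Suppose each bit of a string drawn from an unknown distribution on $\{0,1\}^d$ is revealed independently with probability $\rho$. For $\xi<1/e$ and some $d$, estimating the probability of the zero string with worst-case root-mean-square error $\xi$ requires $\Omega(\xi^{-2})$ samples if $\rho\ge1/2$, and $\Omega\bigl((e\xi\log(1/\xi))^{-2(1-\rho)/\rho}\bigr)$ samples if $\rho<1/2$.*

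**Proof of Theorem 4:**

**Part I: upper bounds.** For $1\le\kappa<\infty$, apply Theorem 15. For $\kappa=0$, Lemma 12(b) shows that $h_N(1/\mu)$ is uniformly bounded. It is unbiased by (1), so $O(\gamma^{-2})$ examples suffice.

**Part II: lower bounds.** Since $\alpha$ is nonconstant, mixtures of two worlds simulate a coin of unknown bias. Hence $m(\gamma)=\Omega(\gamma^{-2})$, which settles $\kappa=0$.

The other cases use a planting estimate. Take $r$ independent draws from a law that gives a symbol $a$ probability $\theta>0$, and overwrite a uniformly chosen position with $a$. The likelihood ratio is the number of occurrences of $a$ divided by $r\theta$, and its variance is at most $1/(r\theta)$. So planting changes the law by at most $(r\theta)^{-1/2}$ in total variation.

Suppose $\kappa=\infty$, and take a world in $\mathcal K$ with $r$ critical items. Compare the point mass on this world with the distribution that deletes one of those items uniformly. Their validities are $0$ and $1$, in some order. Their examples differ by planting the symbol "hidden," so $m$ examples are within total variation $m(r(1-\mu))^{-1/2}$. Since $r$ is unbounded, no $m$ suffices.

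Finally, suppose $1\le\kappa<\infty$. Put $\rho=\mu^\kappa$, and take $(\kappa,r)$-tribes $P,T_1,\dots,T_r$ in a world of $\mathcal K$. Negating $\alpha$ if necessary, assume that it holds at $P$. Given a distribution on $\{0,1\}^d$, define a random subworld as follows. Draw a string and let $j$ be its weight. Keep $P$, keep $j$ uniformly chosen tribes in full, and keep an independent uniform proper subset of every other tribe. The validity of $\alpha$ is then the probability of the zero string.

Identify each tribe with $\{1,\dots,\kappa\}$, and let $\pi$ be the law of a uniform proper subset after masking. It gives every proper subset probability at least some $\theta>0$. Of the $j$ full tribes, a number $j'\sim\operatorname{Bin}(j,\rho)$ are seen in full. The others plant at most $d$ proper subsets among draws from $\pi$. Replacing these one at a time by draws from $\pi$ changes the law of the example by at most $d((r-d)\theta)^{-1/2}$.

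The resulting law can be generated from $j'$ alone, and $j'$ is distributed as the number of revealed ones in a lossy sample of the string. For large $r$, an estimator for $\alpha$ therefore solves the problem of Theorem 16 to accuracy $\gamma$, with $m(\gamma)$ samples and success probability at least $3/5$. The median of $O(\log(1/\gamma))$ repetitions, clipped to $[0,1]$, has root-mean-square error at most $2\gamma$. Hence $m(\gamma)\ge\gamma^{-\lambda_\kappa}/(\log(1/\gamma))^{O(1)}$. ∎

## 7 Tractable Reasoning

As written, $h_N$ is a sum over exponentially many subworlds. A polynomial number of them is enough.

**Theorem 17:** *In the setting of Theorem 15, the output of Algorithm 1 can be approximated to within $\gamma/2$, with probability $1-\delta$, using $\operatorname{poly}(m,1/\gamma,\log(1/\delta))$ operations and evaluations of $\alpha$ on subworlds of the examples.*

**Proof:** Formula (3) uses $h_N((1-z)^{1/k})$ only for $z$ in a fixed compact subset of a disc $|z|<R<1$. Put $F(\zeta)=h_N((1-R\zeta)^{1/k})$. By Theorem 14, $F$ is uniformly bounded on the closed unit disc.

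Let $\zeta_j=j/(2n)$ for $1\le j\le n$, and put $B(\zeta)=\prod_j(\zeta-\zeta_j)/(1-\zeta_j\zeta)$. The residue theorem gives
$$F(\zeta)-\sum_j\frac{B(\zeta)}{B'(\zeta_j)(\zeta-\zeta_j)}F(\zeta_j)=\frac1{2\pi i}\oint_{|\xi|=1}\frac{F(\xi)B(\zeta)}{B(\xi)(\xi-\zeta)}\,d\xi.$$
On the unit circle $|B|=1$, while on a compact subset of the open disc $|B|\le\theta^n$ for some $\theta<1$. So the right side is $O(\theta^n)$. The coefficients on the left are $e^{O(n)}$, because
$$\Bigl|\frac{B(\zeta)}{\zeta-\zeta_j}\Bigr|\le2\qquad\text{and}\qquad|B'(\zeta_j)|\ge\frac{(j-1)!\,(n-j)!}{(2n)^{n-1}}\ge(4e)^{-n}.$$

Take $n$ to be a large enough multiple of $\log(1/\gamma)$, and substitute into (3). Up to error $\gamma/4$, $Y(N)$ is then a linear combination of the $F(\zeta_j)$. Its weights have size $\gamma^{-O(1)}$, do not depend on $N$, and can be computed by numerical integration. Each $F(\zeta_j)$ is the probability that $\alpha$ holds in a random subworld of $N$. Sampling estimates all of these to the required inverse-polynomial accuracy. ∎

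A fixed first-order sentence can be evaluated in polynomial time, so its optimal exponent is approached in polynomial time. This includes order $0$, where $h_N$ has bounded degree and ordinary interpolation suffices. For universal KBs, the exponent itself can be found mechanically.

**Proposition 18:** *Given universal sentences $\alpha$ and $\Delta$, the order of $\alpha$ over the object worlds satisfying $\Delta$ is computable.*

**Proof:** Let $\alpha$ have $w$ variables, so that its sensitivity and order are at most $w$. Fix $1\le k\le w$. In $(k,r)$-tribes, $\alpha$ holds at $P$, and each $P\cup T_i$ contains a falsifying set of at most $w$ objects. This set must include $T_i$. Deleting all objects outside these $r$ sets preserves the tribes. So $(k,r)$-tribes exist exactly when some model of $\Delta$ is covered by $r$ tuples of length $w$ such that:

- each tuple enumerates a falsifying set;
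- the first $k$ entries of each tuple are distinct and occur in no other tuple;
- every falsifying set of at most $w$ objects includes the first $k$ entries of some tuple.

Describe such a configuration by a structure on the $r$ indices, with a predicate for each atomic formula and each choice of tuple positions. The axioms for equality and names, the sentence $\Delta$, and the three conditions all become universal sentences. In the third condition, the required tuple is among those indexing the falsifying set, so no existential quantifier is needed. Whether a universal relational sentence has arbitrarily large finite models is decidable [Ramsey, 1930]. ∎

**Discussion.** We have assumed that the observation rate is known. Suppose instead that objects are observed independently at unknown rates in $[\mu,1]$, which may depend on the object and the world. Call $\alpha$ *testable* if, for each $\epsilon>0$, a bounded number of such examples distinguishes validity $1$ from validity at most $1-\epsilon$. The credulous rule suggested by Belle and Juba, which accepts whatever has not been falsified, then covers every testable query.

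**Proposition 19:** *A first-order sentence that holds in some object world of $\mathcal K$ is testable if and only if it is equivalent on $\mathcal K$ to a universal sentence.*

**Proof:** A violation of a universal sentence with $w$ variables is observed with probability at least $\mu^w$, so the credulous rule is a test.

Conversely, let $\alpha$ be testable. Suppose it holds in $M$ but fails after deleting $x$. Observing $M$ at rate $\mu$ gives the same examples as a mixture in which $x$ is present with probability $\mu$ and is then always seen. The validities are $1$ and $\mu$, a contradiction. So $\alpha$ is preserved under deletion.

By Part II above, the sensitivity is at most some $s\ge1$. A minimal falsifying world is nonempty and all its objects are critical, so it has at most $s$ objects. Hence $\alpha$ is equivalent to the universal sentence stating that it holds on every substructure $\{x_1,\dots,x_s\}$. ∎

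## 8 Conclusions

Under independent loss of objects or facts, a single invariant determines the sample exponent of every query, relative to any universal background theory and at every observation rate. Polynomial-time estimators approach this exponent for every first-order query of finite order, without representing the background theory.

The constants in our bounds come from Ramsey arguments and are large, and we have not determined the $o(1)$ term. The classification also does not cover masks that reveal true and false atoms independently. Whether a similar invariant governs that setting is open.
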